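# Split-Sample Eigenvectors of Well-Conditioned Gaussian Data Asymptotically Determine the Eigenvalues up to Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance spikes can be counted by comparing the eigenvectors of two half samples, but existing guarantees require each spike to be detectable within a half. We ask how much is lost when only these eigenvectors are kept. For centered Gaussian data whose covariance matrix has bounded condition number, we prove that the ordered eigenvectors of the two halves determine all eigenvalues of both halves, up to scale and a vanishing error. The reconstruction is explicit and needs no model for the population spectrum. Let $p$ be the dimension, let $n$ be the size of a half, and suppose that $p/n\to c\in(0,\infty)$. The largest error is $O_P(\sqrt{\log n/n})$ if $c<1$, $O_P((\log n/n)^{1/3})$ if $c>1$, and $o_P(1)$ if $c=1$. The first rate is optimal when the bound on the condition number is large enough. Consequently, the covariance matrix of the full sample can be recovered in operator norm, up to scale. If in addition the spikes are distinct and the bulk edge is regular, the eigenvectors alone suffice to count spikes and identify features common to several sources down to the full-sample Baik–Ben Arous–Péché threshold.

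## 1 Introduction

Principal component analysis (PCA) summarizes a sample by directions and variances, the eigenvectors and eigenvalues of its covariance matrix. When the dimension $p$ is comparable to the sample size $N$, the number of informative components is usually read from the eigenvalues. In the spiked model of Johnstone (2001) with unit noise variance, a population eigenvalue produces an outlier exactly when it exceeds $1+\sqrt{p/N}$. This is the BBP threshold (Baik et al., 2005; Paul, 2007).

A second approach looks for directions that reappear when the sample changes. Song and Shin (2018) select the dimension by stability under subsampling. Li et al. (2026) introduced the Eigenvector-based Spike-Count (ESC) estimator, which splits the sample in two and thresholds the inner products of corresponding eigenvectors. It uses no eigenvalues, and it is the first step of their method for finding features common to several sources. Their guarantee requires the spikes to be supercritical in each half, which for unit noise raises the threshold to $1+\sqrt{2p/N}$. Chandak and Yun (2026) show that the alignment of leading split-sample subspaces does have a strictly higher threshold than the full sample, and that the even split is best. These results leave open whether the loss is forced by discarding the eigenvalues.

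Existing theory computes eigenvector overlaps from the spectrum. Ledoit and Péché (2011) treat sample against population eigenvectors, and Lin and Pan (2024) obtain results for individual eigenvectors. The closest work to ours is Bun et al. (2018), who express the averaged overlaps between two independent samples through their limiting spectra. The split-sample covariance estimators of Abadir et al. (2014) and Lam (2016) take eigenvectors from one part, but need the entire covariance matrix of the other. To our knowledge, the inverse problem of recovering the eigenvalues from the overlaps has not been solved.

We solve this problem for well-conditioned Gaussian data. Conditionally on the eigenvectors, the sample eigenvalues are repelling particles, each in its own external field. We show that every particle is close to its equilibrium position, and that enough about the fields can be learned from the eigenvectors of the other half. The equilibrium equation is classical. With a constant field it is Stieltjes' description of the Laguerre zeros (Szegő, 1975), and when solved for the field it gives essentially the covariance estimator of Stein (1986). We solve it in the opposite direction.

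**Contributions.** The following results hold for centered Gaussian data with bounded condition number, when dimension and sample size grow proportionally.

1. For every limiting aspect ratio, we reconstruct all eigenvalues of both halves, uniformly and up to scale, from the matrix of inner products between their eigenvectors (Theorem 1).
2. When each half has more observations than variables by a fixed factor, the error has order $\sqrt{\log n/n}$. If the bound on the condition number is large enough, no reconstruction has a better rate (Theorem 2).
3. For distinct spikes above a regular bulk edge, we count the spikes, estimate their directions with the accuracy of full-sample PCA, and identify common features, all down to the full-sample threshold (Theorem 3).

Section 2 states the problem, Section 3 gives the estimators, and Section 4 contains the theorems. Section 5 discusses limitations. All proofs are in Appendix A.

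## 2 Model Setup for Split Samples

A sample of size $N=2n$ with covariance matrix $\Sigma$ is divided into halves $X,X'\in\mathbb R^{p\times n}$. Put

$$
S=\frac{XX^\top}{n},\qquad S'=\frac{X'X'^\top}{n},\qquad \bar S=\frac{S+S'}2,\qquad \sigma^2=\frac{\operatorname{tr}\Sigma}{p},
$$

so that $\bar S$ is the covariance matrix of the full sample. We also write

$$
q=\min(p,n),\qquad \nu=|p-n|,\qquad b_0=\nu/n .
$$

Let $d_1>\dots>d_q$ be the nonzero eigenvalues of $S$, with unit eigenvectors $V=[v_1,\dots,v_q]$. Define $d'$ and $V'$ likewise from $S'$. The signs of the eigenvectors are arbitrary.

**Definition 1 (Eigenvector-only statistic).** A statistic is *eigenvector-only* if it is a function of $(V,V')$. The *overlap matrix* is $Q=V^\top V'\in\mathbb R^{q\times q}$.

For one split, ESC uses the leading diagonal entries of $Q$. Our target is to estimate $d/\sigma^2$ and $d'/\sigma^2$ from all of $Q$. The normalization is unavoidable, because rescaling the data does not change the eigenvectors. Two bases are also needed. Indeed, if $\Sigma$ has a fixed spectrum and a uniformly random orientation, then $V$ is uniformly distributed whatever that spectrum is.

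When there are $K$ independent sources, we split each one and add a source index. Following Li et al. (2026), a *common feature* is a vector that is, up to sign, a spike eigenvector of every $\Sigma_k$.

## 3 Methodology

### 3.1 The Equilibrium Map

For $a,b\in(0,\infty)^q$, let $D(a,b)$ be the vector $x_1>\dots>x_q>0$ that solves

$$
a_ix_i-b_i=F_i(x),\qquad F_i(x)=\frac2n\sum_{k\ne i}\frac{x_i}{x_i-x_k},\qquad 1\le i\le q. \tag{1}
$$

By Lemma 1, the solution is unique and is found by minimizing a strictly convex function. A scalar argument denotes a constant vector.

The value $b=0$ is needed only when $p=n$. In that case we set $x_q=0$ and let the other coordinates solve the $(q-1)$-point system with $b=2/n$. Equation (1) then still holds.

The true fields are

$$
a_i^*=v_i^\top\Sigma^{-1}v_i,\qquad\text{and we put}\qquad d^*=D(a^*,b_0). \tag{2}
$$

Lemma 2 shows that $d$ is uniformly close to $d^*$. It remains to replace the unknown fields by functions of $Q$.

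### 3.2 Reconstruction of the Eigenvalues

The replacement depends on $c=\lim p/n$.

**Case $c<1$.** Let $P_{ij}=Q_{ij}^2$, so that $P$ is doubly stochastic, and let $x^{-1}$ denote the entrywise reciprocal of $x$. The quantity $b_0v_i^\top S'^{-1}v_i=b_0(Pd'^{-1})_i$ estimates $a_i^*$. Thus the eigenvalues of either half give the fields of the other. Define

$$
T(x)=D(b_0Px^{-1},b_0),\qquad T'(x)=D(b_0P^\top x^{-1},b_0),
$$

and iterate from the vector of ones:

$$
\hat x=(T\circ T')^{\lceil\log^2n\rceil}(\mathbf 1). \tag{3}
$$

**Case $c>1$.** Partition $\{1,\dots,n\}$ into $M=\lceil(n/\log n)^{1/3}\rceil$ consecutive blocks $I_1,\dots,I_M$ whose sizes differ by at most one. Let $\delta_{ij}$ be the squared distance from row $i$ of $Q$ to the span of the rows with indices outside $I_j\cup\{i\}$. Set

$$
\hat h_i=\Big(\sum_{j=1}^M\delta_{ij}\Big)^{-1},\qquad \hat x=D(\hat h,\hat h). \tag{4}
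$$

No iteration is needed here, and the second half enters only through its span.

**Case $c=1$.** With $\gamma=\max\{|p/n-1|,\,1/\log n\}^{1/2}$, set

$$
\hat a_i=\frac1\gamma\Big(1-\sum_{j\le(1-\gamma)p}Q_{ij}^2\Big),\qquad \hat x=D(\hat a,b_0). \tag{5}
$$

> **Algorithm 1. Reconstruction from eigenvectors.**
>
> *Input:* $V$ and $V'$.
>
> 1. Form $Q=V^\top V'$ and compute $\hat x$ by (3), (4) or (5).
> 2. Set $\hat d=p\,\hat x/\sum_i\hat x_i$.
> 3. Repeat these steps with $Q^\top$ in place of $Q$ to obtain $\hat d'$.
> 4. Return $\hat d$, $\hat d'$ and
> $$\widehat S=\tfrac12\big\{V\operatorname{diag}(\hat d)V^\top+V'\operatorname{diag}(\hat d')V'^\top\big\}.$$

The output does not depend on the signs of the eigenvectors.

### 3.3 Estimation of the Spikes and Identification of Common Features

Let $\hat\ell_1\ge\hat\ell_2\ge\cdots$ and $\hat u_1,\hat u_2,\dots$ be the eigenvalues and eigenvectors of $\widehat S$, with $\hat\ell_j=0$ for $j>p$. We apply a gap rule, as in Passemier and Yao (2012):

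$$
\hat r=\min\{j\ge0:\hat\ell_{j+1}-\hat\ell_{j+2}<\tau_n\}.
$$

For $j\le\hat r$, define

$$
\hat m(z)=\frac1N\sum_{i=\hat r+1}^N\frac1{\hat\ell_i-z},\qquad
\hat\lambda_j=-\frac1{\hat m(\hat\ell_j)},\qquad
\hat\theta_j^2=-\frac{\hat m(\hat\ell_j)}{\hat\ell_j\,\hat m'(\hat\ell_j)}.
$$

We compare sources $k\ne l$ through

$$
R_{kl}(i,j)=\frac{|\langle\hat u_{ki},\hat u_{lj}\rangle|}{\hat\theta_{ki}\hat\theta_{lj}}.
$$

This is the bias correction used by Li et al. (2026), applied to the reconstructed matrices. All of these statistics are eigenvector-only.

## 4 Asymptotic Properties

### 4.1 Consistency of the reconstruction

**Assumption 1.** The columns of $X$ and $X'$ are independent $\mathcal N(0,\Sigma)$ vectors.

**Assumption 2.** As $n\to\infty$, $p/n\to c\in(0,\infty)$.

**Assumption 3.** The matrix $\Sigma$ is positive definite, and $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$ for a constant $\kappa$.

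**Remark 1.** The population spectrum need not converge. It may have any number of clusters and isolated eigenvalues, including critical ones. Algorithm 1 does not use $\kappa$.

Define the reconstruction error

$$
\mathcal E_n=\max_{i\le q}\,\max\big\{|\hat d_i-d_i/\sigma^2|,\ |\hat d_i'-d_i'/\sigma^2|\big\}.
$$

**Theorem 1.** *Under Assumptions 1–3, the following statements hold with a constant $C=C(c,\kappa)$.*

*(a) If $c<1$, then $\mathbb P\big(\mathcal E_n\le C(\log n/n)^{1/2}\big)\to1$.*

*(b) If $c>1$, then $\mathbb P\big(\mathcal E_n\le C(\log n/n)^{1/3}\big)\to1$.*

*(c) If $c=1$, then $\mathcal E_n\to0$ in probability.*

*In each case, $\|\widehat S-\bar S/\sigma^2\|\le\mathcal E_n$ in operator norm.*

For large enough $\kappa$, the rate in (a) cannot be improved, even in its logarithmic factor.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\kappa\ge2(1+\sqrt c)^2+8$. There are a constant $c_0>0$ and a sequence of matrices $\Sigma$ satisfying Assumption 3 with the following property. Every eigenvector-only estimator $\tilde d$, even one that knows $\Sigma$, satisfies*

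$$
\mathbb P\Big(\max_i|\tilde d_i-d_i/\sigma^2|\ge c_0\sqrt{\log n/n}\Big)\to1 .
$$

### 4.2 Consistency of spike counting and common-feature identification

Let $\lambda_1\ge\dots\ge\lambda_p$ and $u_1,\dots,u_p$ be the eigenvalues and eigenvectors of $\Sigma$. The aspect ratio of the full sample tends to $c/2$.

**Assumption 4.** The empirical spectral distribution of $\Sigma$ converges weakly to a law $H$ with compact support in $(0,\infty)$ and right endpoint $t_+$. For $\lambda>t_+$, put

$$
\psi(\lambda)=\lambda+\frac c2\,\lambda\int\frac t{\lambda-t}\,dH(t).
$$

For a fixed $r\ge0$, the spikes $\lambda_1>\dots>\lambda_r>t_+$ are fixed numbers with $\psi'(\lambda_j)>0$, and $\lambda_{r+1}\to t_+$. The bulk edge is regular, in the sense that $\psi'(\lambda)<0$ for some $\lambda>t_+$.

**Theorem 3.** *Let Assumptions 1–4 hold. Take $\tau_n=n^{-1/4}$ if $c\ne1$, and let $\tau_n\to0$ sufficiently slowly if $c=1$. Put $\zeta_j=\lambda_j\psi'(\lambda_j)/\psi(\lambda_j)$.*

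*(a) We have $\mathbb P(\hat r=r)\to1$. For $j\le r$, in probability,*

$$
\hat\lambda_j-\lambda_j/\sigma^2\to0,\qquad \langle\hat u_j,u_j\rangle^2\to\zeta_j,\qquad \hat\theta_j^2\to\zeta_j .
$$

*(b) Suppose that each of a fixed number of independent sources satisfies these assumptions. Then, for $k\neq l$, $i\le r_k$ and $j\le r_l$,*

$$
R_{kl}(i,j)-|\langle u_{ki},u_{lj}\rangle|\to0\quad\text{in probability}.
$$

*Suppose also that each $|\langle u_{ki},u_{lj}\rangle|$ either equals $1$ or is at most $1-\eta$, for a fixed $\eta>0$. Then matching the pairs with $R_{kl}(i,j)>1-\eta/2$ recovers the number and positions of the common features with probability tending to one.*

**Remark 2.** The value $\zeta_j$ is the limiting squared overlap of PCA on the full sample. The guarantee for ESC requires $\psi'(\lambda_r)>0$ with $c/2$ replaced by at least $c$. For $H=\delta_1$, Theorem 3 therefore lowers the threshold from $1+\sqrt{2p/N}$ to $1+\sqrt{p/N}$. Below the latter value, a model with one uniformly oriented spike is contiguous to the model with none (Onatski et al., 2013). Consistent counting is then impossible even from the raw data.

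**Example.** Let $p=N$ and $\Sigma=I+1.2\,uu^\top$. The spike $2.2$ is below the half-sample threshold $1+\sqrt2$. Hence $v_1$ and $v_1'$ are asymptotically orthogonal to $u$ and, by rotational invariance, to each other. Nevertheless, the two eigenbases give $\hat r=1$ with probability tending to one, and $\langle\hat u_1,u\rangle^2\to1/6$.

## 5 Conclusion

For well-conditioned Gaussian data in the proportional regime, the ordered eigenvectors of two half samples determine the full sample covariance matrix, up to scale and a vanishing error in operator norm. In this setting, the higher threshold of split-sample methods comes from using only the leading eigenvectors. It is not forced by the absence of eigenvalues.

The proofs use the Gaussian density, so they do not cover the non-Gaussian entries allowed by Li et al. (2026). They also exclude diverging spikes. We do not know the optimal rate for $c\ge1$. The results are asymptotic, and we report no numerical experiments.

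## Appendix A. Proofs

### A.1 Conventions and standard facts

Theorem 1 is invariant under rescaling, so in Sections A.1–A.3 we assume $I\preceq\Sigma\preceq\kappa I$. Then $a_i^*\in[1/\kappa,1]$. Constants depend only on $c$ and $\kappa$ unless stated otherwise, and $n$ is large. "With high probability" means with probability tending to one. Put $\varepsilon_n=\sqrt{\log n/n}$.

We use three standard facts.

**(G1)** Let $\xi\sim\mathcal N(0,I_k)$ with $k\ge\log n$, and let $A$ be symmetric with bounded norm. Then $\xi^\top A\xi=\operatorname{tr}A+O(\sqrt{k\log n})$ with probability at least $1-n^{-4}$ (Laurent and Massart, 2000).

**(G2)** A $p\times n$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt n+o(\sqrt n)$ with high probability (Davidson and Szarek, 2001). In particular, $d_1\le C$ with high probability.

**(G3)** Give the $v_i$ independent random signs, and put $s_i=\sqrt{d_i}$. By the Jacobian of the singular value decomposition (Muirhead, 1982; Uhlig, 1994), the density of $(s,V)$ is proportional to $e^{-U}$, where

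$$
U=\sum_i\Big(\frac n2a_i^*s_i^2-\nu\log s_i\Big)-\sum_{i<k}\big\{\log(s_i-s_k)+\log(s_i+s_k)\big\}. \tag{6}
$$

The reference measure is Lebesgue measure on $s_1>\dots>s_q>0$ times the uniform measure on orthonormal $q$-frames.

### A.2 Auxiliary lemmas and their proofs

Write $\operatorname{osc}(y)=\max_iy_i-\min_iy_i$. For positive vectors, let $\Delta(x,\tilde x)=\operatorname{osc}(\log x-\log\tilde x)$. This is Hilbert's projective metric, whose use in contraction arguments goes back to Birkhoff (1957).

**Lemma 1.** *The equilibrium map has the following properties.*

*(i) For positive $a$ and $b$, the system (1) has exactly one ordered positive solution. It is smooth in $a$.*

*(ii) If $\tilde a\le ta$ coordinatewise for some $t>0$, then $D(a,b)\le tD(\tilde a,b)$. This also holds for $b=0$.*

*(iii) If $c\ne1$, all coordinates of $D(1,b_0)$ lie in $[1/C,C]$.*

*(iv) Let $c\ne1$. For each $R>0$ there is $\vartheta=\vartheta(c,R)\in(0,1)$ such that*

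$$
\Delta\big(D(a,b_0),D(\tilde a,b_0)\big)\le(1-\vartheta)\,\Delta(a,\tilde a)
$$

*whenever $\Delta(a,\mathbf 1)\le R$ and $\Delta(\tilde a,\mathbf 1)\le R$.*

*Proof.* (i) With $y=\log x$, equation (1) says that $y$ is a critical point of

$$
\sum_i\Big\{a_ie^{y_i}-\Big(b_i+\frac{2(q-i)}n\Big)y_i\Big\}+\frac2n\sum_{i<k}\big\{-\log(1-e^{y_k-y_i})\big\}
$$

on $y_1>\dots>y_q$. Each term of the first sum has positive second derivative and tends to infinity as $|y_i|\to\infty$. Each term of the second sum is nonnegative and convex, and tends to infinity as $y_i-y_k\downarrow0$. There is therefore exactly one critical point. Smoothness follows from the implicit function theorem.

(ii) Let $b$ be positive, $x=D(a,b)$ and $\tilde x=D(\tilde a,b)$. Choose $i$ to maximize $x_i/\tilde x_i$. For $k\ne i$ we have $x_k/x_i\le\tilde x_k/\tilde x_i$, and these two ratios lie on the same side of $1$. The function $z\mapsto1/(1-z)$ increases on each side of $1$, so $F_i(x)\le F_i(\tilde x)$. By (1), $a_ix_i\le\tilde a_i\tilde x_i$, and hence $x_i/\tilde x_i\le t$. For $b=0$, apply this argument to the first $q-1$ coordinates.

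(iii) Put $\alpha=\nu-1$. The Laguerre polynomial $L=L_q^{(\alpha)}$ satisfies $zL''+(\nu-z)L'+qL=0$. At its zeros this gives $z_i-\nu=2\sum_{k\ne i}z_i/(z_i-z_k)$. Thus $D(1,b_0)=(z_i/n)_i$.

By the three-term recurrence (Szegő, 1975), the zeros are the eigenvalues of a symmetric tridiagonal matrix. Its diagonal entries are $2j+\alpha+1$ for $0\le j<q$, and its off-diagonal entries are $\sqrt{j(j+\alpha)}$ for $1\le j<q$. For $0\le j\le q$,

$$
j+\frac\alpha2-\sqrt{j(j+\alpha)}\ge\frac{\alpha^2}{4(2q+\alpha)}.
$$

Gershgorin's theorem therefore places the zeros in $[\alpha^2/(4q+2\alpha),\,4q+2\alpha]$. Both endpoints are of order $n$.

(iv) Let $\log a(t)=\log a+tg$ for $0\le t\le1$, where $g=\log\tilde a-\log a$. Then $\Delta(a(t),\mathbf 1)\le R$. Put $x=D(a(t),b_0)$ and $w=-\frac{d}{dt}\log x$. Differentiating (1) gives

$$
a_i(t)x_i\,(g_i-w_i)=\frac2n\sum_{k\ne i}\frac{x_ix_k}{(x_i-x_k)^2}\,(w_i-w_k).
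$$

By (ii) and (iii), $a_i(t)x_i\le Ce^R$ and $x_ix_k/(x_i-x_k)^2\ge x_q/x_1\ge e^{-R}/C$. Let $i$ and $j$ be indices at which $w$ is largest and smallest. For some $c_1=c_1(c,R)>0$,

$$
g_i-w_i\ge\frac{c_1}q\sum_k(w_i-w_k),\qquad w_j-g_j\ge\frac{c_1}q\sum_k(w_k-w_j).
$$

Adding these inequalities yields $\operatorname{osc}(g)\ge(1+c_1)\operatorname{osc}(w)$. Integration over $t$ completes the proof. ∎

Part (ii) shows that, for positive $b$, the map $D(\cdot,b)$ does not increase $\Delta$. Together with (iii), it also gives

$$
1/C\le d_i^*\le C\quad\text{for all } i,\text{ if } c\ne1. \tag{7}
$$

The next two lemmas obtain concentration from integration by parts, in the manner of Stein's method (see Chatterjee, 2007).

**Lemma 2.** *For every integer $m\ge1$,*

$$
\mathbb E\sum_i\Big(\sqrt{d_i}-\sqrt{d_i^*}\Big)^{2m}\le q\,(2m-1)!!\,(\kappa/n)^m .
$$

*Consequently, $\max_i|d_i-d_i^*|\le C\varepsilon_n$ with high probability.*

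*Proof.* Suppose first that $\nu\ge1$. Condition on $V$, so that $s^*=\sqrt{d^*}$ is fixed. Since $s_i\partial_iU=n\{a_i^*d_i-b_0-F_i(d)\}$, we have $\nabla U(s^*)=0$. Let $g=s-s^*$ and $\varphi(t)=t^{2m-1}$. Subtracting $\nabla U(s^*)$ from $\nabla U(s)$ gives

$$
\sum_i\varphi(g_i)\,\partial_iU(s)=\sum_i\Big(na_i^*+\frac\nu{s_is_i^*}\Big)g_i\varphi(g_i)+\sum_{i<k}\sum_\pm\frac{(g_i\pm g_k)\{\varphi(g_i)\pm\varphi(g_k)\}}{(s_i\pm s_k)(s_i^*\pm s_k^*)} .
$$

Every term on the right is nonnegative, because $\varphi$ is odd and increasing. The right side is therefore at least $(n/\kappa)\sum_ig_i^{2m}$.

The function $e^{-U}$ is a polynomial times a Gaussian, and it vanishes on the boundary of its domain. Integration by parts shows that the left side has expectation $\mathbb E\sum_i\varphi'(g_i)$. Hence

$$
\frac n\kappa\,\mathbb E\sum_ig_i^{2m}\le(2m-1)\,\mathbb E\sum_ig_i^{2m-2},
$$

and induction proves the moment bound.

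If $\nu=0$, give $s_q$ a random sign. The density is then proportional to $e^{-U}$ on $s_1>\dots>s_{q-1}>|s_q|$, and it again vanishes on the boundary. Since $U$ is even in $s_q$ and $s_q^*=0$, we still have $\nabla U(s^*)=0$. The same calculation applies without the term containing $\nu$.

Finally, take $m=\lceil\log n\rceil$. Markov's inequality gives $\max_i|g_i|\le C\varepsilon_n$ with high probability, and (G2) gives the last assertion. ∎

The next two lemmas concern $c>1$, so that $q=n$. For fixed $V$ and $L\subseteq\{1,\dots,n\}$, let $\mathcal N_L$ be the orthogonal complement of $\{v_l:l\notin L\}$. It has dimension $\nu+|L|$. Let $B_L$ be the conditional covariance matrix of an independent $\mathcal N(0,\Sigma)$ vector, given its inner products with $v_l$ for $l\notin L$.

By the Schur complement formula, $B_L$ vanishes on $\mathcal N_L^\perp$. On $\mathcal N_L$ it is the inverse of the compression of $\Sigma^{-1}$, so its nonzero eigenvalues lie in $[1,\kappa]$. Define

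$$
G=(V^\top\Sigma V)^{-1},\qquad \beta=\frac{\operatorname{tr}B_\varnothing}n,\qquad h_i=\beta G_{ii}.
$$

Then $\kappa^{-1}I\preceq G\preceq I$, and $\beta$ and $h_i$ lie in $[1/C,C]$. The matrix $B_L-B_\varnothing$ has rank at most $|L|$, and $G$ is the precision matrix of the $n$ inner products. Therefore

$$
\operatorname{tr}B_L=n\beta+O(|L|),\qquad v_i^\top B_Lv_i=\big((G_{LL})^{-1}\big)_{ii}\quad(i\in L). \tag{8}
$$

**Lemma 3.** *If $c>1$, then with high probability*

$$
\max_i\big|a_i^*d_i-b_0-h_i(d_i/\beta-1)\big|\le C\varepsilon_n .
$$

*Proof.* Fix $i$. Condition on $d$, with $d_1\le C$, and on $v_l$ for $l\ne i$. By (G3), $v_i$ has density proportional to $e^{-W}$ on the unit sphere of $\mathcal N_{\{i\}}$, where $W(v)=nd_i\,v^\top\Sigma^{-1}v/2$.

The matrix $B=B_{\{i\}}$ is fixed by the conditioning. Let $f(v)=v^\top Bv/2$. With gradient and divergence taken on the sphere, define

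$$
\begin{aligned}
Z&=\langle\nabla W,\nabla f\rangle-\operatorname{div}\nabla f\\
&=nd_i\big\{1-(v^\top\Sigma^{-1}v)(v^\top Bv)\big\}-\operatorname{tr}B+(\nu+1)\,v^\top Bv .
\end{aligned}
$$

The second line uses the fact that $B$ inverts the compression of $\Sigma^{-1}$.

We have $|\nabla f|\le C$ and $|\nabla Z|\le Cn$. Integration by parts on the sphere gives

$$
\big|\mathbb E\,Ze^{tZ}\big|=\big|t\,\mathbb E\,\langle\nabla f,\nabla Z\rangle e^{tZ}\big|\le Cn|t|\,\mathbb Ee^{tZ}.
$$

Thus $\mathbb Ee^{tZ}\le e^{Cnt^2}$ for all real $t$. It follows that $|Z|\le Cn\varepsilon_n$ with conditional probability at least $1-n^{-2}$. By (8), $v_i^\top Bv_i=1/G_{ii}$ and $\operatorname{tr}B=n\beta+O(1)$. Hence

$$
G_{ii}Z/n=h_i(d_i/\beta-1)-(a_i^*d_i-b_0)+O(1/n).
$$

A union bound over $i$ finishes the proof. ∎

**Lemma 4.** *If $c>1$, then $\max_i|\hat h_i/h_i-1|\le C(\log n/n)^{1/3}$ with high probability.*

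*Proof.* Write $\epsilon=(\log n/n)^{1/3}$ and condition on $X$. Fix $i$ and $j$, and put $L=I_j\cup\{i\}$ and $k=|L|$. Then $k=n/M+O(1)$, which is of order $n\epsilon$.

Row $l$ of $Q$ is the vector $V'^\top v_l$. The isometry $V'$ maps the orthogonal complement of the rows outside $L$ onto $\operatorname{range}(X')\cap\mathcal N_L$. Hence $\delta_{ij}$ is the squared length of the projection of $v_i$ onto this intersection.

We first find the law of the intersection. The $(n-k)\times n$ matrix $V_{L^c}^\top X'$ has full rank almost surely. Let $O$ be an $n\times k$ orthonormal basis of its kernel, chosen as a function of that matrix. The intersection is spanned by the columns of $Y=X'O$. Regress each column of $X'$ on its inner products with $V_{L^c}$. Multiplication by $O$ annihilates the fitted part, and the residual is independent of $O$. So the columns of $Y$ are independent $\mathcal N(0,B_L)$ vectors.

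Let $\rho_{ij}=v_i^\top B_Lv_i\in[1,\kappa]$, $w=B_Lv_i/\rho_{ij}$ and $g=Y^\top v_i\sim\mathcal N(0,\rho_{ij}I_k)$. The matrix $Y-wg^\top$ is independent of $g$, and its columns are independent $\mathcal N(0,B_{L\setminus\{i\}})$ vectors. Rotate the columns so that $g$ points along the first axis. The columns of $Y$ become

$$
|g|w+z_1,\ z_2,\ \dots,\ z_k,
$$

where the $z_l$ are independent $\mathcal N(0,B_{L\setminus\{i\}})$ vectors, independent of $g$. All of them are orthogonal to $v_i$, while $\langle w,v_i\rangle=1$. If $\Pi$ projects onto the orthogonal complement of $z_2,\dots,z_k$, it follows that

$$
\delta_{ij}=\frac{|g|^2}{\big|\Pi(|g|w+z_1)\big|^2}.
$$

The projection $\Pi$ is independent of $z_1$. By (G1), (8) and the Gaussian tail bound, with probability $1-O(n^{-4})$,

$$
|g|^2=k\rho_{ij}\big\{1+O(\sqrt{\log n/k})\big\},\qquad \langle\Pi w,z_1\rangle=O(\sqrt{\log n}),
$$

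$$
|\Pi z_1|^2=n\beta+O\big(k+\sqrt{n\log n}\big).
$$

Since $|w|\le\kappa$, a union bound gives, with high probability and for all $i$ and $j$,

$$
\delta_{ij}=\frac{\rho_{ij}}{M\beta}\{1+O(\epsilon)\}. \tag{9}
$$

It remains to average $\rho_{ij}$ over the blocks. With $J=I_j\setminus\{i\}$, equation (8) gives

$$
0\le G_{ii}-\frac1{\rho_{ij}}=G_{iJ}(G_{JJ})^{-1}G_{Ji}\le\kappa\sum_{l\in I_j}G_{il}^2 .
$$

The blocks are disjoint, and $\sum_lG_{il}^2\le1$. Therefore $M^{-1}\sum_j\rho_{ij}=1/G_{ii}+O(1/M)$. Summing (9) over $j$ proves the lemma. ∎

**Lemma 5.** *Let $c=1$ and $\bar a=\operatorname{tr}\Sigma^{-1}/p$. Then $\max_i|\bar a\,\hat a_i/a_i^*-1|\to0$ in probability.*

*Proof.* For $z\in(0,1]$, let $m>0$ solve the Marčenko–Pastur equation

$$
zm=1-\frac pn+\frac1n\operatorname{tr}(I+m\Sigma)^{-1}. \tag{10}
$$

Theorem 1.1 of Hachem et al. (2013), applied in an eigenbasis of $\Sigma$, gives for every fixed unit vector $v$

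$$
\mathbb E\big|z\,v^\top(S'+zI)^{-1}v-v^\top(I+m\Sigma)^{-1}v\big|^8\le Cz^{-C}n^{-4}.
$$

Condition on $X$, and let $\mathcal V$ consist of $v_1,\dots,v_q$ together with a fixed orthonormal basis of $\mathbb R^p$. Take $z=t\gamma^2$ with $t>0$ fixed. Since $\gamma^2\ge1/\log n$, with high probability the difference inside the expectation is at most $n^{-1/4}=o(\gamma)$ in absolute value for all $v\in\mathcal V$.

At $m=y/\gamma$, the left side of (10) is $ty\gamma$. Because $|1-p/n|\le\gamma^2$, the right side is $(\bar a/y+o(1))\gamma$, locally uniformly in $y>0$. The two sides are monotone in opposite directions, so $m=(1+o(1))\sqrt{\bar a/t}\,/\gamma$.

Let $\mu_v$ be the spectral measure of $S'$ at $v$, and rescale it by

$$
\tilde\mu_v([0,x])=\frac{\sqrt{\bar a}\;\mu_v([0,\gamma^2x])}{\gamma\,v^\top\Sigma^{-1}v}.
$$

We have shown that, for each $t>0$, in probability and uniformly over $\mathcal V$,

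$$
\int\frac{d\tilde\mu_v(x)}{x+t}\to\frac1{\sqrt t}=\int_0^\infty\frac{dx}{\pi\sqrt x\,(x+t)} .
$$

Every subsequence has a further subsequence along which this holds almost surely for all rational $t$. There the continuity theorem for Stieltjes transforms applies to any choice of vectors from $\mathcal V$. Hence

$$
\frac{\mu_v([0,\gamma^2x])}\gamma=\frac{v^\top\Sigma^{-1}v}{\bar a}\cdot\frac{2\sqrt{\bar ax}}\pi+o_P(1), \tag{11}
$$

uniformly over $\mathcal V$ and, by monotonicity, locally uniformly in $x$.

Average (11) over the orthonormal basis. The fraction of eigenvalues of $S'$ in $[0,\gamma^2x]$ is then $\gamma\{2\sqrt{\bar ax}/\pi+o_P(1)\}$. Put $x_0=\pi^2/(4\bar a)$ and fix $\xi\in(0,1)$. With high probability, the eigenvalues with indices above $(1-\gamma)p$ include all those below $(1-\xi)\gamma^2x_0$ and none above $(1+\xi)\gamma^2x_0$. The mass of $v_i$ on their eigenvectors is $\gamma\hat a_i$. Apply (11) at $(1\pm\xi)x_0$ and let $\xi\downarrow0$. ∎

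### A.3 Proof of Theorem 1

By symmetry it suffices to treat $\hat d$. We first show that, with high probability, there is a scalar $t>0$ such that

$$
\hat x_i=t\,d_i^*\{1+O(\epsilon)\}\quad\text{for all } i. \tag{12}
$$

Here $\epsilon=\varepsilon_n$ if $c<1$, $\epsilon=(\log n/n)^{1/3}$ if $c>1$, and $\epsilon=o(1)$ if $c=1$.

**Step 1: The case $c<1$.** Given $X$, the variable $na_i^*/(v_i^\top S'^{-1}v_i)$ has the $\chi^2_{\nu+1}$ law (Muirhead, 1982, Theorem 3.2.12). By (G1), with high probability,

$$
b_0(Pd'^{-1})_i=a_i^*\{1+O(\varepsilon_n)\}\quad\text{for all } i.
$$

Lemma 1(ii), Lemma 2 and (7) then give $\Delta(T(d'),d)\le C\varepsilon_n$. In the same way, $\Delta(T'(d),d')\le C\varepsilon_n$.

The maps $x\mapsto Px^{-1}$ and $x\mapsto P^\top x^{-1}$ fix $\mathbf 1$ and do not increase $\Delta$, because $P$ is doubly stochastic. Hence $T$ and $T'$ do not increase $\Delta$. For $\Phi=T\circ T'$ we obtain

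$$
\Delta(\Phi(d),d)\le\Delta(T'(d),d')+\Delta(T(d'),d)\le C_1\varepsilon_n .
$$

By (7) and Lemma 2, $\Delta(d,\mathbf 1)\le R_0$ with high probability, for a constant $R_0>0$. Take $\vartheta$ from Lemma 1(iv) with $R=2R_0$. If $\Delta(x,d)\le R_0$, that lemma applies to the fields that define $T'(x)$ and $T'(d)$. Therefore

$$
\Delta(\Phi(x),d)\le(1-\vartheta)\,\Delta(x,d)+C_1\varepsilon_n .
$$

For large $n$ the right side is again at most $R_0$. Induction gives

$$
\Delta(\Phi^j(\mathbf 1),d)\le(1-\vartheta)^jR_0+C_1\varepsilon_n/\vartheta .
$$

For $j=\lceil\log^2n\rceil$ this is $O(\varepsilon_n)$. Since $\Delta(d,d^*)=O(\varepsilon_n)$, (12) follows.

**Step 2: The case $c>1$.** Let $x^*=d^*/\beta$. The functions $F_i$ are invariant under scaling. By Lemmas 2, 3 and 4, with high probability,

$$
F_i(x^*)=a_i^*d_i^*-b_0=\hat h_ix_i^*-\hat h_i+O(\epsilon)\quad\text{for all } i.
$$

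By (7), $\hat h_ix_i^*\ge1/C$. We can therefore absorb the error into the field and write $F_i(x^*)=\tilde a_ix_i^*-\hat h_i$, with $\tilde a_i=\hat h_i\{1+O(\epsilon)\}$. Uniqueness gives $x^*=D(\tilde a,\hat h)$. Comparing this with $\hat x=D(\hat h,\hat h)$ by Lemma 1(ii) proves (12).

**Step 3: The case $c=1$.** Lemma 5 and Lemma 1(ii) give (12) with $t=\bar a$.

**Step 4: Normalization.** The trace of $S$ has mean $p\sigma^2$ and variance $2\operatorname{tr}\Sigma^2/n=O(1)$. By Lemma 2 and (G2), with high probability, $\sum_id_i^*=p\sigma^2\{1+O(\varepsilon_n)\}$ and $d_1^*\le C$. Thus (12) gives

$$
\hat d_i=\frac{d_i^*}{\sigma^2}+O(\epsilon+\varepsilon_n)=\frac{d_i}{\sigma^2}+O(\epsilon+\varepsilon_n),
$$

uniformly in $i$. This proves (a)–(c). The operator norm bound holds because $V$ and $V'$ have orthonormal columns. ∎

### A.4 Proof of Theorem 2

Let $r=\lfloor n^{1/10}\rfloor$, $\lambda_*=(1+\sqrt c)^2+4$ and $\lambda_j=\lambda_*(2-j/r)$ for $1\le j\le r$. Take $\Sigma=\operatorname{diag}(\Lambda,I_{p-r})$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Its condition number is at most $2\lambda_*\le\kappa$.

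**Step 1: The leading sample eigenvalues are separated.** Write $X^\top X/n=A+W^\top\Lambda W/n$. Here $W$ is an $r\times n$ standard Gaussian matrix, and $A$ is the independent contribution of the other rows. By (G2), $\|A\|\le\lambda_*-3$ with high probability. Condition on such an $A$. Interlacing gives $d_{r+1}\le\lambda_*-3$.

For $z>\|A\|$, put $g(z)=n^{-1}\operatorname{tr}(zI-A)^{-1}$. The function $1/g$ is increasing, and $z-\|A\|\le1/g(z)\le z$. Define $z_j^\pm$ by

$$
1/g(z_j^\pm)=\lambda_j\pm\lambda_*/(4r).
$$

These points lie in $[\lambda_*-1,3\lambda_*]$, where $1/g$ has bounded derivative. Hence $z_j^--z_{j+1}^+\ge1/(Cr)$.

The number of $d_i$ above $z$ equals the number of eigenvalues above $1$ of

$$
n^{-1}\Lambda^{1/2}W(zI-A)^{-1}W^\top\Lambda^{1/2}.
$$

Apply (G1) to each entry. With high probability, at all $2r$ points $z_j^\pm$, this matrix is within $O(r\varepsilon_n)=o(1/r)$ of $g(z)\Lambda$ in operator norm. The count is therefore $j$ at $z_j^-$ and $j-1$ at $z_j^+$, so $z_j^-<d_j\le z_j^+$. Thus, for some $c_1>0$, the vector $s$ lies with high probability in

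$$
\Omega=\{s:\ s_j-s_{j+1}\ge c_1/r\ \text{ for } j<r,\quad s_r-s_{r+1}\ge c_1\}.
$$

**Step 2: No small box has appreciable conditional probability.** Condition on $V$ and $X'$. The density $f$ of $s$ is proportional to $e^{-U}$, and the numbers $\tilde s_j=\sigma\max(\tilde d_j,0)^{1/2}$ are fixed. Let $t=c_2\varepsilon_n$ and

$$
E=\{s\in\Omega:\ |s_j-\tilde s_j|\le t\ \text{ for all } j\le r\}.
$$

Let $e_j$ be the $j$th coordinate vector. For $s\in\Omega$ and $j\le r$, the segment joining $s\pm3te_j$ stays in the domain of $U$, because $t=o(1/r)$. On this segment, (6) gives $\partial_j^2U\le C(n+r^3)\le Cn$. By the inequality of arithmetic and geometric means,

$$
f(s+3te_j)+f(s-3te_j)\ge2e^{-Cnt^2}f(s).
$$

The $2r$ translates $E\pm3te_j$ are pairwise disjoint. Integrating over $E$ and summing over $j$ gives

$$
\mathbb P(s\in E\mid V,X')\le\frac{e^{Cnt^2}}{2r}=\frac{n^{Cc_2^2}}{2r}.
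$$

This tends to zero if $c_2$ is small enough. On $\Omega$ we have $|s_j-\tilde s_j|\le C|\tilde d_j-d_j/\sigma^2|$ for $j\le r$. The theorem follows with $c_0=c_2/C$. ∎

### A.5 Proof of Theorem 3

Let $\ell_j$ and $\bar u_j$ be the eigenvalues and eigenvectors of $\bar S$. We use the following known results for the full sample (Bai and Yao, 2012; Ding and Yang, 2021, Theorems 3.6 and 3.10). The last condition of Assumption 4 supplies the edge regularity required by Ding and Yang.

- In probability, $\ell_j\to\psi(\lambda_j)$ for $j\le r$, and $\ell_{r+1}$ converges to the right edge $\ell_+$ of the limiting spectrum. These $r+1$ limits are distinct.
- The next gap satisfies $\ell_{r+1}-\ell_{r+2}=O_P(n^{-1/2})$.
- For $j\le r$, uniformly over deterministic unit vectors $w$,

$$
\langle w,\bar u_j\rangle^2=\zeta_j\langle w,u_j\rangle^2+o_P(1). \tag{13}
$$

**Step 1: The number of spikes.** If $c\ne1$, Theorem 1 gives $\mathcal E_n+n^{-1/2}=o_P(\tau_n)$. If $c=1$, the same holds when $\tau_n\to0$ slowly enough. This choice need not depend on $\Sigma$, because Theorem 1 holds for every sequence satisfying Assumption 3.

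By Weyl's inequality, $\max_j|\hat\ell_j-\ell_j/\sigma^2|\le\mathcal E_n$. Moreover, $\sigma^2\to\int t\,dH(t)>0$. The first $r$ gaps of $\widehat S$ therefore have positive limits, and the next gap is $o_P(\tau_n)$. Hence $\mathbb P(\hat r=r)\to1$.

**Step 2: Directions and correction factors.** The first $r$ eigenvalues of $\bar S$ are isolated. Theorem 1 and the Davis–Kahan theorem give $\min_\pm|\hat u_j\pm\bar u_j|=o_P(1)$ for $j\le r$. So (13) also holds for $\hat u_j$.

Let $\underline m$ be the Stieltjes transform of the limiting spectral distribution of the $N\times N$ companion of $\bar S$ (Silverstein, 1995). Since $\ell_{r+1}\to\ell_+$, the function $\sigma^{-2}\hat m(z/\sigma^2)$ and its derivative converge in probability to $\underline m(z)$ and $\underline m'(z)$, locally uniformly for $z>\ell_+$. Near each spike, $\underline m(\psi(\lambda))=-1/\lambda$ (Silverstein and Choi, 1995). Differentiation gives $\underline m'(\psi(\lambda))=1/\{\lambda^2\psi'(\lambda)\}$. Substituting these values into the definitions of $\hat\lambda_j$ and $\hat\theta_j^2$ proves (a).

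**Step 3: Common features.** This step follows Li et al. (2026). Condition on source $k$ and apply (13) to source $l$ with $w=\hat u_{ki}$. Then apply (13) to source $k$ with $w=u_{lj}$. This gives

$$
\langle\hat u_{ki},\hat u_{lj}\rangle^2=\zeta_{ki}\zeta_{lj}\langle u_{ki},u_{lj}\rangle^2+o_P(1).
$$

Division by $\hat\theta_{ki}^2\hat\theta_{lj}^2$ proves the convergence in (b). There are finitely many pairs, so under the separation condition all of them are classified correctly with probability tending to one. The common features are exactly the spike eigenvectors of the first source that are matched in every other source. ∎
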